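# A SHARP THRESHOLD FOR MIXING MOMENTUM PARAMETERS IN THE FAST ITERATIVE SHRINKAGE THRESHOLDING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study FISTA when its momentum is a convex combination, with varying weights, of two accelerating sequences $\frac{k-1}{k+A}$ and $\frac{k-1}{k+a}$, where $2\le a\le A$. If $A\le a^2/2$, every choice of weights, adaptive or not, preserves the $O(\frac1{k^2})$ rate and the weak convergence of the iterates. If $A$ exceeds an explicit number $A_*(a)$ of order $a^2$, both properties can fail, even for nondecreasing momentum and a smooth convex objective. For nondecreasing momentum, and $a=2$ or $a\ge7/2$, we prove that $A_*(a)$ is the exact threshold. For large $A$, switching between the two sequences can be slower than using no momentum.

**Key words:** *FISTA, momentum parameter, Nesterov's rule, convergence of iterates, lower bound*

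**Mathematics Subject Classification:** *90C25, 65K05, 65Y20*

## 1 Introduction

We consider the problem

$$\min_{x\in\mathcal H}\ \phi(x):=f(x)+r(x) \tag{1.1}$$

in a real Hilbert space $\mathcal H$. The function $f$ is convex with $L_f$-Lipschitz gradient, $r$ is proper, convex and lower semicontinuous, and $\phi$ has a minimizer. For $0<\gamma\le1/L_f$, write $P_\gamma(y)=\operatorname{prox}_{\gamma r}(y-\gamma\nabla f(y))$.

The algorithm FISTA of Beck and Teboulle [5], which extends Nesterov's method [13], takes the form

$$x^1=P_\gamma(x^0),\qquad y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=P_\gamma(y^k). \tag{1.2}$$

Its objective error is $O(1/t_k^2)$ under Nesterov's rule

$$\beta_k=\frac{t_k-1}{t_{k+1}},\qquad t_{k+1}^2-t_k^2\le t_{k+1}. \tag{1.3}$$

Chambolle and Dossal [7] proved weak convergence of the iterates for $\beta_k=\frac{k-1}{k+a}$ with $a>2$. Liang, Luo and Schönlieb [10] introduced another family satisfying (1.3) and explained the practical benefit of values such as $a=50$. Attouch and Cabot [2] started from a general sequence $\beta_k$, recovered $t_k$ from it, and imposed (1.3). Jang and Ryu [8] and Boţ, Fadili and Nguyen [6] proved convergence of the iterates in the critical case, which includes $a=2$. Bauschke and Tung [4] showed that this convergence need not be strong. Outside (1.3), Apidopoulos, Aujol and Dossal [1] obtained slower rates when the momentum is too large ($a<2$), and Johnstone and Moulin [9] treated sequences bounded away from $1$. Tests that decide during the run whether to extrapolate appear in [3].

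Zhou, Cheng, Ye and Zhang [15] took a fixed convex combination of the sequences $t_k$ of [7] and [10], and verified (1.3) under a restriction on the parameters. Their Lemma 3.7 shows that the resulting momentum is a convex combination of the two original momenta, with a particular weight depending on $k$. This raises the question of whether the weight matters: *does every momentum sequence lying between two accelerating sequences accelerate?* We study this question for the band

$$\frac{k-1}{k+A}\le\beta_k\le\frac{k-1}{k+a},\qquad 2\le a\le A. \tag{1.4}$$

Rule (1.3) fails for some sequences in this band as soon as $A>\frac32a-1$ (Remark 3.5). The answer turns out to be governed by

$$A_*(a)=\frac{a+2}{1-4^{1/a}(1-2/a)}-2. \tag{1.5}$$

For example, $A_*(2)=2$, $A_*(4)=10+6\sqrt2$, and $A_*(a)\sim a^2/(2-\ln4)$ as $a\to\infty$. Our results are the following.

(1) Let $a=2$ or $a\ge7/2$. All nondecreasing sequences in (1.4) give the $O(\frac1{k^2})$ rate **if and only if** $A\le A_*(a)$. The same condition characterizes weak convergence and boundedness of the iterates (Theorem 4.3).

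(2) We prove a two-sided version of (1.3). It shows that for $A\le a^2/2$ every sequence in (1.4) satisfies the bound of [7] for the parameter $a$, with the same constant, and has weakly convergent iterates.

(3) For every $a\ge2$ and $A>A_*(a)$, some nondecreasing sequence in (1.4) loses a power of $k$ in the rate and has unbounded iterates. In particular, $\frac{k-1}{k+2}$ cannot be mixed freely with $\frac{k-1}{k+A}$ for any $A>2$.

(4) For every $\rho>0$ and all large $A$, switching between the two ends of (1.4) can keep the error above a multiple of $k^{-\rho}$ at every iteration.

Section 2 contains the basic inequalities. Section 3 proves the convergence results, Section 4 proves their sharpness, and Section 5 states what remains open.

Below, $x^*$ is any minimizer of $\phi$, $\phi^*=\phi(x^*)$, and $u_+=\max\{u,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

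## 2 Preliminaries

We use two known facts.

**Lemma 2.1** (Lemma 2.3 of [5]; see also [7])**.** *If $\bar x=P_\gamma(y)$, then*

$$\phi(\bar x)+\frac{\|\bar x-x\|^2}{2\gamma}\le\phi(x)+\frac{\|y-x\|^2}{2\gamma}\qquad\forall x\in\mathcal H.$$

**Lemma 2.2** ([12])**.** *The envelope $\hat r(x)=\min_z\{r(z)+\frac12\|z-x\|^2\}$ is convex and has the same minimizers and minimum value as $r$. Its gradient is $1$-Lipschitz, and $x-\nabla\hat r(x)=\operatorname{prox}_r(x)$.*

For a run of (1.2) with $\beta_k\ge0$, put $\beta_0=0$, $y^0=x^0$, $\Phi=\gamma(\phi-\phi^*)$ and

$$v_k=\Phi(x^k),\qquad d^k=x^k-x^{k-1},\qquad K_k=\tfrac12\|d^k\|^2,\qquad h_k=\tfrac12\|x^k-x^*\|^2.$$

By Lemma 2.1, the affine function

$$\ell_k(x)=v_{k+1}+\tfrac12\|x^{k+1}-x\|^2-\tfrac12\|y^k-x\|^2$$

is a minorant of $\Phi$. As in Nesterov's estimate sequences [14], we accumulate these minorants. The weights are supplied by the actual momentum:

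$$M_1=\ell_0,\quad M_{k+1}=\beta_kM_k+\ell_k,\qquad \sigma_1=1,\quad\sigma_{k+1}=1+\beta_k\sigma_k,\qquad m_k=M_k(x^k).$$

The number $m_k$ does not depend on $x^*$.

**Lemma 2.3.** *We have $v_1+h_1\le h_0$ and, for $k\ge1$,*

$$v_{k+1}+K_{k+1}\le v_k+\beta_k^2K_k, \tag{2.1}$$

$$m_{k+1}=\beta_km_k+v_{k+1}-K_{k+1}-\beta_k^2K_k, \tag{2.2}$$

$$m_k\le-\langle d^k,x^k-x^*\rangle=h_{k-1}-h_k-K_k, \tag{2.3}$$

$$e_k:=\sigma_kv_k-m_k\ge0. \tag{2.4}$$

*Proof.* The first claim is $\ell_0(x^*)\le0$, and (2.1) is $\ell_k(x^k)\le v_k$. Since $\nabla\ell_k=y^k-x^{k+1}$, induction gives $\nabla M_k=-d^k$ and $M_k\le\sigma_k\Phi$. Evaluating this inequality at $x^*$ and at $x^k$ gives (2.3) and (2.4). Finally,

$$m_{k+1}=\beta_k\big(m_k-\langle d^k,d^{k+1}\rangle\big)+v_{k+1}-\tfrac12\|d^{k+1}-\beta_kd^k\|^2,$$

which expands to (2.2). □

## 3 Algorithm and Its Convergence

The sequences in (1.4) are exactly those produced by the following scheme.

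**Algorithm 3.1.** (FISTA with mixed momentum)

**Step 0.** Choose $x^0\in\mathcal H$, $2\le a\le A$ and $0<\gamma\le1/L_f$. Set $x^1=P_\gamma(x^0)$ and $k=1$.

**Step 1.** Choose any $\alpha_k\in[0,1]$ and set $\beta_k=\alpha_k\frac{k-1}{k+A}+(1-\alpha_k)\frac{k-1}{k+a}$.

**Step 2.** Compute $y^k$ and $x^{k+1}$ by (1.2). Increase $k$ by one and return to Step 1.

The weights may depend on the iterates, since our proofs apply to each realized run.

### 3.1 Convergence of the function values

Given real sequences $p_k$ and $\tau_k$, define

$$E_k=h_k+p_kv_k+(p_k-2\tau_k+1)K_k-(\tau_k-1)m_k,\qquad \lambda_k=\tau_k-1-\beta_k\tau_{k+1}. \tag{3.1}$$

All our upper bounds come from the next lemma.

**Lemma 3.2.** *If $p_{k+1}\ge\tau_{k+1}$, then*

$$E_{k+1}-E_k\le(p_{k+1}-p_k-\tau_{k+1})v_k+(\beta_k^2p_{k+1}-p_k+2\tau_k-1)K_k+\lambda_km_k. \tag{3.2}$$

*If $\tau_k\ge1$ and $p_k\ge\tau_k^2$, then*

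$$E_k\ge p_kv_k+\tfrac12\|z^k-x^*\|^2,\qquad z^k:=x^k+(\tau_k-1)d^k. \tag{3.3}$$

*Proof.* Applying (2.3), (2.2) and (2.1) in turn, we get

$$\begin{aligned}
E_{k+1}&\le h_k+p_{k+1}v_{k+1}+(p_{k+1}-2\tau_{k+1})K_{k+1}-\tau_{k+1}m_{k+1}\\
&=h_k+(p_{k+1}-\tau_{k+1})(v_{k+1}+K_{k+1})+\tau_{k+1}\beta_k^2K_k-\tau_{k+1}\beta_km_k\\
&\le h_k+(p_{k+1}-\tau_{k+1})v_k+\beta_k^2p_{k+1}K_k-\tau_{k+1}\beta_km_k.
\end{aligned}$$

Subtracting $E_k$ gives (3.2). For (3.3), use (2.3) and $p_k-2\tau_k+1\ge(\tau_k-1)^2$. □

The following two-sided rule reduces to (1.3) when $T_k=t_k$.

**Theorem 3.3.** *Suppose that $t_1=1$ and that, for all $k\ge1$, $1\le T_k\le t_k$ and*

$$\frac{T_k-1}{T_{k+1}}\le\beta_k\le\frac{t_k-1}{t_{k+1}},\qquad t_{k+1}^2-t_k^2\le T_{k+1}. \tag{3.4}$$

*Then the iterates (1.2) satisfy*

$$\phi(x^k)-\phi^*\le\frac{\|x^0-x^*\|^2}{2\gamma t_k^2},\qquad \|x^k-x^*\|\le\|x^0-x^*\|.$$

*Proof.* The map $\tau\mapsto1+\beta_k\tau$ sends $[T_{k+1},t_{k+1}]$ into $[T_k,t_k]$. Iterate these maps backward from $t_N$ and let $N\to\infty$ along a diagonal subsequence. This gives numbers $\tau_k\in[T_k,t_k]$ with $\lambda_k=0$ for all $k$.

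Take $p_k=t_k^2$. The coefficient of $v_k$ in (3.2) is nonpositive by (3.4). So is that of $K_k$, because

$$\beta_k^2t_{k+1}^2\le(t_k-1)^2\le t_k^2-2\tau_k+1.$$

Hence $E_k$ is nonincreasing, and $E_1=v_1+h_1\le h_0$. Now (3.3) gives the rate and the bound $\|z^k-x^*\|\le\|x^0-x^*\|$. The last claim follows by induction from $x^k=(1-\frac1{\tau_k})x^{k-1}+\frac1{\tau_k}z^k$. □

**Corollary 3.4.** *If $A\le a^2/2$, then for every choice of weights Algorithm 3.1 satisfies*

$$\phi(x^k)-\phi^*\le\frac{a^2\|x^0-x^*\|^2}{2\gamma(k+a-1)^2}.$$

*Proof.* Take $t_k=\frac{k+a-1}a$ and $T_k=\frac{k+A-1}A$. Then $t_{k+1}^2-t_k^2=\frac{2k+2a-1}{a^2}\le\frac kA+1=T_{k+1}$. □

**Remark 3.5.** Suppose that $\beta_k$ follows the lower end of (1.4) for $k\le N$ and the upper end afterwards. The sequence $t_k=1+\sum_{i\ge k}\prod_{j=k}^i\beta_j$ of [2] has $t_{N+1}=\frac{N+a}a$, so $t_{N+1}-t_N\to\frac{A+1}a-1$ as $N\to\infty$. Rule (1.3) requires this limit to be at most $\frac12$, that is, $A\le\frac32a-1$. Thus (1.3) covers bands of width at most linear in $a$, while (3.4) covers bands of quadratic width.

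To reach $A_*(a)$ we also use (2.4), and we let $p_k$ and $\tau_k$ depend on $\sigma_k/k$. Fix $a\ge7/2$ and put

$$s_0=\frac1{A_*(a)+2},\quad s_1=\frac1{2a},\quad s_2=\frac1{a+1},\qquad D(s)=1-(a+1)s,\quad w(s)=1-(a+2)s.$$

By (1.5),

$$w_1:=w(s_1)=\frac{a-2}{2a},\qquad w(s_0)=2^{(a+2)/a}\,w_1. \tag{3.5}$$

In particular $s_0<s_1$. Define

$$F(s)=\frac1a\Big[\frac12-s-w_1\Big(\frac{w(s)}{w_1}\Big)^{2/(a+2)}\Big],\qquad G(s)=\frac{F(s)^2}{s^2}\qquad(s_0\le s\le s_1),$$

$$F(s)=\frac{1-as}{a^2},\qquad G(s)=\frac1{a^2}\qquad(s_1\le s\le s_2),$$

and set $H=(G-F)/s$. The two definitions agree at $s_1$.

**Lemma 3.6.** *The functions $F,G,H$ are positive, continuous and piecewise $C^1$ on $[s_0,s_2]$. For $0\le\nu\le D(s)$ they satisfy*

$$2F+(\nu-s)F'\le s, \tag{3.6}$$

$$2G+(\nu-s)G'\le\frac{2(1-\nu)}sG-2H, \tag{3.7}$$

$$H+(\nu-s)H'\le\frac{1-\nu}sH-1, \tag{3.8}$$

*where either one-sided derivative may be used at $s_1$.*

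*Proof.* On $[s_1,s_2]$ we have $F>0$, $H=1/a$ and $(1-\nu)/s\ge a+1$. This gives (3.7) and (3.8). Inequality (3.6) becomes $2/a\le(a+1)s+\nu$, which holds because $s\ge\frac1{2a}$ and $a\ge3$.

Now let $s\in[s_0,s_1]$. Differentiation gives

$$F'=\frac1a\Big[2\Big(\frac{w_1}{w}\Big)^{a/(a+2)}-1\Big],\qquad 2F+wF'=s. \tag{3.9}$$

By (3.5), $0\le F'\le1/a$. The inequality $F'\ge0$ is where the value of $A_*(a)$ enters. Since $F(s_1)=s_1/a$, we obtain

$$F\ge s/a\ge2s^2. \tag{3.10}$$

Hence $G\ge2F$ and $H>0$. By (3.9) and $w=D-s$,

$$u:=s-2F-(\nu-s)F'=(D-\nu)F'\ge0,$$

which is (3.6). The left side of (3.7) equals

$$Q:=\frac{2F(s-u)}{s^2}-\frac{2\nu G}s,$$

and its right side equals $2F/s-2\nu G/s$. So (3.7) holds.

Differentiating $sH=G-F$ gives $s[H+(\nu-s)H']+\nu H=Q-s+u$. Therefore (3.8) is equivalent to $Q+u\le H$. After multiplication by $s^3$, this reads

$$3s^2F\le(1+2\nu)F^2+us(2F-s^2).$$

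By (3.10), $2F-s^2\ge\frac32F$. It is thus enough to prove

$$3s^2\le(1+2\nu)F+\tfrac32s(D-\nu)F'. \tag{3.11}$$

This inequality is affine in $\nu$, so we check the two endpoints. At $\nu=D$ it follows from (3.10) and $D\ge\frac{a-1}{2a}\ge\frac14$.

For $\nu=0$, put $\chi=D/w$. Then $\chi'=1/w^2$ and $3s\chi\le\frac{3(a-1)}{2a(a-2)}\le1$. By (3.9) and (3.10), the right side of (3.11) is

$$(1-3s\chi)F+\tfrac32\chi s^2\ \ge\ s^2\Big[\frac1{as}+\frac{3(a-2)}{2a}\chi\Big].$$

The derivative of the bracket is at most $-4a+\frac{6a}{a-2}$, which is nonpositive for $a\ge7/2$. Its value at $s_1$ is $2+\frac{3(a-1)}{2a}\ge3$. This proves (3.11). □

**Theorem 3.7.** *Let $a\ge7/2$ and $A\le A_*(a)$. If the sequence $\beta_k$ in Algorithm 3.1 is nondecreasing, then*

$$\phi(x^k)-\phi^*\le\frac{C\|x^0-x^*\|^2}{\gamma k^2},\qquad\|x^k-x^*\|\le C\|x^0-x^*\|,$$

*where $C$ depends only on $a$.*

*Proof.* All constants in this proof depend only on $a$. Since $\sigma_1=\sigma_2=1$, induction gives

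$$\frac{k+A}{A+2}\le\sigma_k\le\frac{k+a}{a+2},\qquad \nu_k:=\sigma_{k+1}-\sigma_k=\beta_k\sigma_k-\beta_{k-1}\sigma_{k-1}\ge0\qquad(k\ge2).$$

Let $\sigma(t)$ be the piecewise linear interpolant of $\sigma_k$, and let $s(t)=\sigma(t)/t$. Then $s(t)\in[s_0,s_2]$ for $t\ge a(a+1)$. For such $t$ put

$$p(t)=t^2G(s(t)),\qquad\tau(t)=tH(s(t)),\qquad B(t)=t^2F(s(t))=p(t)-\tau(t)\sigma(t).$$

We write $p_k,\tau_k,B_k$ for the values at $t=k$.

Let $k<t<k+1$. We have $\nu_k=1-(1-\beta_k)\sigma_k$ and $\frac{a+1}{k+a}\le1-\beta_k\le\frac Ck$. It follows that

$$ts'(t)=\nu_k-s(t),\qquad0\le\nu_k\le D(s(t))+\frac Ck,\qquad\frac{1-\nu_k}{\sigma(t)}=1-\beta_k+O(k^{-2}).$$

Inequalities (3.6)–(3.8) are affine in $\nu$ with bounded coefficients, so they hold at $\nu=\nu_k$ up to an error $C/k$. Hence, almost everywhere on $(k,k+1)$,

$$B'\le\sigma_k+C,\qquad p'\le2(1-\beta_k)p-2\tau+C,\qquad\tau'\le(1-\beta_k)\tau-1+\frac Ck.$$

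Integrate over $[k,k+1]$, using $p'=O(k)$, $\tau'=O(1)$ and $\beta_k^2=2\beta_k-1+O(k^{-2})$. We get

$$B_{k+1}-B_k-\sigma_k\le C,\qquad\beta_k^2p_{k+1}-p_k+2\tau_k\le C,\qquad\lambda_k\ge-\frac Ck. \tag{3.12}$$

The functions $F,G,H$ are bounded above and bounded away from zero. In particular $p_{k+1}\ge\tau_{k+1}$ for large $k$, so (3.2) applies. Substitute $m_k=\sigma_kv_k-e_k$ there. The coefficient of $v_k$ becomes

$$p_{k+1}-p_k-\tau_{k+1}+\lambda_k\sigma_k=B_{k+1}-B_k-\sigma_k.$$

Thus (3.12) and (2.4) give $E_{k+1}-E_k\le C(v_k+K_k+e_k/k)$. The same substitution in (3.1) gives, for $k\ge k_0(a)$,

$$E_k=h_k+(B_k+\sigma_k)v_k+(p_k-2\tau_k+1)K_k+(\tau_k-1)e_k\ \ge\ h_k+ck^2\Big(v_k+K_k+\frac{e_k}k\Big). \tag{3.13}$$

Consequently,

$$E_{k+1}\le(1+C/k^2)E_k\qquad(k\ge k_0). \tag{3.14}$$

Since $\beta_1=0$, (2.1) gives $v_k+K_k\le v_1\le h_0$ for $k\ge2$. Together with $h_1\le h_0$ and (2.2), this bounds $h_k$ and $|m_k|$ by $Ch_0$ for $2\le k\le k_0$. Hence $E_{k_0}\le Ch_0$, and (3.14) gives $E_k\le Ch_0$ for all $k\ge k_0$. The theorem follows from (3.13). □

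The next result shows that, for $a>2$, the rate can be lost only when the iterates are unbounded.

**Proposition 3.8.** *Let $2<a\le A$ and let the weights be arbitrary. If $\|x^k-x^*\|\le R$ for all $k\ge0$, then $\phi(x^k)-\phi^*\le CR^2/(\gamma k^2)$ with $C=C(a,A)$. Such an $R$ exists whenever $\phi$ has bounded sublevel sets.*

*Proof.* Take $\bar a=(a+2)/2$, $\tau_k=k/\bar a$ and $p_k=\tau_k^2$. Writing $\beta_k=\frac{k-1}{k+b_k}$ with $b_k\in[a,A]$, we find $\lambda_k=b_k/\bar a-1+O(1/k)$. So $c\le\lambda_k\le C$ for large $k$.

The coefficients of $v_k$ and $K_k$ in (3.2) are $-(\bar a-2)k/\bar a^2+O(1)$ and $-\lambda_k(\beta_k\tau_{k+1}+\tau_k-1)$. Hence, for large $k$,

$$E_{k+1}-E_k\le-c(kv_k+kK_k+|m_k|)+C(m_k)_+.$$

By (2.3), $(m_k)_+\le R\sqrt{2K_k}$. Also $E_k\le R^2+Ck(kv_k+kK_k+|m_k|)$. Young's inequality now yields

$$E_{k+1}\le(1-c/k)E_k+CR^2/k.$$

Bounding the initial terms as in Theorem 3.7, we get $E_k\le CR^2$, and (3.3) gives the rate. The last claim holds because $v_k\le v_1$. □

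### 3.2 Convergence analysis of $\{x^k\}$

We subtract the energies belonging to two minimizers, an idea taken from [6, 8]. Here the argument is short because only the term $h_k$ of (3.1) depends on $x^*$.

**Theorem 3.9.** *Under the assumptions of Theorem 3.3 with $t_k\to\infty$, of Corollary 3.4, or of Theorem 3.7, the sequence $\{x^k\}$ converges weakly to a minimizer of $\phi$.*

*Proof.* The sequence is bounded and $v_k\to0$, so all its weak cluster points are minimizers. For each minimizer, $E_k$ is eventually nonnegative and either is nonincreasing or satisfies (3.14). Hence $E_k$ converges.

Let $\bar x$ and $\tilde x$ be weak cluster points. Subtracting their energies shows that $\|x^k-\bar x\|^2-\|x^k-\tilde x\|^2$ converges. So $\langle x^k,\bar x-\tilde x\rangle$ converges. Taking the limit along the two subsequences gives $\|\bar x-\tilde x\|^2=0$. □

## 4 Sharpness of the Threshold

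In our examples each coordinate in turn climbs a linear slope, comes back, and passes almost all of its speed to the next coordinate. Chains of coordinates are standard in lower bounds [14]; see [11] for a recent use against the heavy-ball method.

Let $b:\mathbb R\to[a,A]$ be piecewise continuous with period $\Lambda$, and set

$$\beta_k=\frac{k-1}{k+b(\ln k)}. \tag{4.1}$$

Define $U$ and $Z$ by

$$U''+bU'=0,\quad U(0)=0,\ U'(0)=1;\qquad Z''+bZ'=e^{2s},\quad Z(0)=Z'(0)=0.$$

Put

$$X=U-\frac{U(\Lambda)}{Z(\Lambda)}Z,\qquad\Gamma(b)=-X'(\Lambda)=\frac{U(\Lambda)Z'(\Lambda)}{Z(\Lambda)}-U'(\Lambda).$$

The function $X'(s)\exp(\int_0^sb)$ is strictly decreasing, and $X(0)=X(\Lambda)=0$. Hence $X>0$ on $(0,\Lambda)$ and $\Gamma(b)>0$.

**Lemma 4.1.** *Let $\rho>0$ and $\Gamma(b)>e^{(1-\rho/2)\Lambda}$. There are a convex function $f$ on $\ell^2$, with $L_f=1$ and $\min f=f(0)=0$, and a point $x^0$ such that (1.2) with $r=0$, $\gamma=1$ and the momentum (4.1) satisfies*

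$$f(x^k)\ge ck^{-\rho},\qquad\|x^k\|\ge ck^{1-\rho/2}\qquad\forall k\ge1. \tag{4.2}$$

*The points $x^0,\dots,x^N$ are also the iterates for the restriction of $f$ to a subspace of dimension $O(\ln N)$.*

*Proof.* We first construct a nonsmooth example and then take its envelope.

*Step 1: construction.* Choose an integer $q\ge2$ so large that $\kappa=\sqrt{(q-1)/(q+3)}$ satisfies $\kappa\Gamma(b)>e^{(1-\rho/2)\Lambda}$. Choose $\theta>0$ so small that $S=1+\kappa^2+\theta^2$ satisfies

$$\frac{2(q+1)}{q+3}<S<\frac{2q}{q+1}. \tag{4.3}$$

Let $J$ be a large integer. Put $n_j=\lceil e^{j\Lambda}\rceil$ for $j\ge J$, and $n_{J-1}=0$. On the space $\ell^2$ with coordinates $(\xi_j,\zeta_j)_{j\ge J}$, consider

$$\psi(x)=\sum_{j\ge J}\Big[\varepsilon_j(\xi_j)_++\omega_j(-\pi_j)_+\Big],\qquad\pi_j=\xi_j+\kappa\xi_{j+1}+\theta\zeta_j.$$

For any positive $\varepsilon_j$ and $\omega_j$, this function is proper, convex and lower semicontinuous, and $\min\psi=\psi(0)=0$.

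Let $x^0$ have $\xi_J=1$ and all other coordinates zero. Define $x^k$ by $d^0=0$ and $d^k=\beta_{k-1}d^{k-1}-g^k$, where

$$g^k=\sum_{j\ge J}\Big[\varepsilon_j\mathbf 1_{\{n_{j-1}<k\le n_j\}}\nabla\xi_j-\omega_j\mathbf 1_{\{n_j<k\le n_j+q\}}\nabla\pi_j\Big].$$

We fix the coefficients in order. First choose $\varepsilon_J$ so that $\xi_J^{n_J}=0$. Given $u_j:=\xi_j^{n_j-1}-\xi_j^{n_j}>0$, choose $\omega_j$ so that the increment of $\xi_j$ vanishes at step $n_j+q$. Then choose $\varepsilon_{j+1}$ so that $\xi_{j+1}^{n_{j+1}}=0$. Each condition is a linear equation with a positive solution.

The coordinate $\xi_{j+1}$ vanishes up to time $n_j$. We must have $\kappa\omega_j>\varepsilon_{j+1}$, since otherwise it would be negative at time $n_{j+1}$. So its next $q$ increments are positive. After that, once an increment is nonpositive, all later ones up to time $n_{j+1}$ are negative. Hence $\xi_{j+1}^k>0$ for $n_j<k<n_{j+1}$, and $u_{j+1}>0$. Thus the construction continues.

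After time $n_j$, the increments of $\xi_j$ increase from $-u_j$ to $0$ in $q$ steps and then remain zero. Therefore

$$-qu_j\le\xi_j^k\le0\qquad(k\ge n_j). \tag{4.4}$$

The coordinate $\zeta_j$ vanishes up to time $n_j$ and increases afterwards.

*Step 2: asymptotics.* The ratios below depend on $j$ but not on $J$, and all limits are taken as $j\to\infty$. Since $\beta_k\to1$, we have $\omega_j/u_j\to1/q$. From $\ln\beta_i=-(b(\ln i)+1)/i+O(i^{-2})$ and Riemann sums,

$$\prod_{i=l}^{k-1}\beta_i=\exp\Big(-\int_{\ln l}^{\ln k}(b+1)\Big)+o(1)$$

uniformly for $n_j\le l\le k\le n_{j+1}$.

Write $s=\ln(k/n_j)$. Solving the recursion for $d^k$ shows that, for $n_j+q\le k\le n_{j+1}$, the increment of $\xi_{j+1}$ is

$$\kappa u_j\big(e^{-s}U'(s)+o(1)\big)-\varepsilon_{j+1}n_j\big(e^{-s}Z'(s)+o(1)\big),$$

and that of $\zeta_j$ is $\theta u_j(e^{-s}U'(s)+o(1))$. Sum these increments and use $\xi_{j+1}^{n_{j+1}}=0$. We obtain

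$$\frac{n_j\varepsilon_{j+1}}{u_j}\to\kappa\frac{U(\Lambda)}{Z(\Lambda)},\qquad\frac{\xi_{j+1}^k}{n_ju_j}=\kappa X(s)+o(1),\qquad\frac{\zeta_j^k}{n_ju_j}=\theta U(s)+o(1). \tag{4.5}$$

The increment of $\xi_{j+1}$ is therefore $u_j(\kappa e^{-s}X'(s)+o(1))$. In particular,

$$\frac{u_{j+1}}{u_j}\to\kappa\Gamma(b)e^{-\Lambda}>e^{-\rho\Lambda/2},\qquad\text{so}\qquad u_j\ge cn_j^{-\rho/2}. \tag{4.6}$$

*Step 3: $g^k\in\partial\psi(x^k)$ for large $J$.* Step 1 gives the required signs of $\xi_j^k$. It remains to show that $\pi_j(x^k)\le0$ for $n_j<k\le n_j+q$ and that $\pi_j(x^k)\ge0$ at all other times.

For $k\le n_j$ we have $\pi_j(x^k)=\xi_j^k\ge0$, with equality at $k=n_j$. Since $\beta_k\to1$ and $\varepsilon_{j+1}/u_j\to0$, condition (4.3) gives

$$\frac{\pi_j(x^{n_j+i})}{u_j}\to-i+S\,\frac{i(i+1)}{2q}<0\qquad(1\le i\le q),$$

$$\frac{\pi_j(x^{n_j+q+1})}{u_j}\to-(q+1)+S\,\frac{q+3}2>0.$$

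From then on $\xi_j$ is constant, so $\pi_j$ increases as long as $\xi_{j+1}$ does. By Step 2 this lasts at least until $s=\bar s$, where $\bar s>0$ is fixed with $X'>0$ on $[0,\bar s]$. At all later times $\zeta_j^k\ge cn_ju_j$. So (4.4) and (4.6) give

$$\pi_j(x^k)\ge c\theta n_ju_j-qu_j-qu_{j+1}>0$$

for large $j$. Hence all the sign conditions hold once $J$ is large, and $x^k=\operatorname{prox}_\psi(y^{k-1})$.

*Step 4: the lower bound.* By Lemma 2.2, the points $x^k$ are also the iterates of (1.2) for the smooth function $\hat\psi$, with $r=0$ and $\gamma=1$. The subgradient inequality gives $\hat\psi(x^k)\ge\psi(x^k)-\frac12\|g^k\|^2$. Fix a small $\eta>0$. For large $j$ and $\eta\le\ln(k/n_j)\le\Lambda-\eta$, (4.5) and (4.6) yield

$$\hat\psi(x^k)\ge\varepsilon_{j+1}\xi_{j+1}^k-\tfrac12\varepsilon_{j+1}^2\ge cu_j^2\ge ck^{-\rho},\qquad\|x^k\|\ge cn_ju_j\ge ck^{1-\rho/2}.$$

To cover the remaining indices, repeat the construction with the same momentum and with the times $\lceil e^{j\Lambda+3\eta}\rceil$. This replaces $\Gamma(b)$ by $\Gamma(b(\cdot+3\eta))$. The hypothesis still holds for small $\eta$, because $\Gamma$ is continuous in $b$ for the $L^1(0,\Lambda)$ norm.

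Let $f$ be the sum of the two envelopes on the product space. Every large $k$ is covered by one of the two copies. Moreover, a copy attains its minimum only at its own times $n_j$, and these two sets of times are disjoint for large $J$. So $f(x^k)>0$ for all $k$, and (4.2) holds after decreasing $c$.

Finally, the points $x^0,\dots,x^N$ and the gradients $\nabla f(y^k)=y^k-x^{k+1}$, $k<N$, involve only $O(\ln N)$ coordinates. This proves the last claim. □

We now choose $b$.

**Theorem 4.2.** *Let $a\ge2$.*

(i) *If $A>A_*(a)$, then the conclusions of Lemma 4.1 hold for some $\rho<2$ and some nondecreasing sequence $\beta_k$ in (1.4).*

(ii) *For every $\rho>0$ and all sufficiently large $A$, they hold for some predetermined weights $\alpha_k\in\{0,1\}$.*

*Proof.* (i) Let $\Lambda$ be large and put $\Lambda_1=\Lambda-\frac{\ln2}a$. Set $b=a$ on $[0,\Lambda/2]\cup[\Lambda_1,\Lambda)$, and

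$$b(s)=\min\{(a+1)e^{s-\Lambda/2}-1,\ A\}\qquad(\Lambda/2<s<\Lambda_1).$$

After periodic extension, $(b(s)+1)e^{-s}$ is nonincreasing on $\mathbb R$. Since

$$\frac1{\beta_k}-1=\frac{b(\ln k)+1}k\cdot\frac k{k-1}\qquad(k\ge2),$$

the sequence $\beta_k$ is nondecreasing.

Let $\Lambda\to\infty$. We have $U'\le e^{-as}$, with equality on $[0,\Lambda/2]$. So $U(\Lambda)\to1/a$ and $U'(\Lambda)\to0$. Also $b=A$ on an interval that ends at $\Lambda_1$ and whose length tends to infinity. Hence

$$e^{-2\Lambda_1}Z'(\Lambda_1)\to\frac1{A+2},\qquad e^{-2\Lambda_1}Z(\Lambda_1)\to\frac1{2(A+2)}.$$

Put $y=\frac{A-a}{A+2}$. Solving the equation on the last interval gives

$$(a+2)e^{-2\Lambda_1}Z'(\Lambda_1+s)\to e^{2s}-ye^{-as}\qquad\Big(0\le s\le\frac{\ln2}a\Big).$$

Therefore

$$(a+2)e^{-2\Lambda_1}Z'(\Lambda)\to4^{1/a}-\frac y2,\qquad(a+2)e^{-2\Lambda_1}Z(\Lambda)\to\frac{a4^{1/a}-(a+1)y}{2a}.$$

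The second limit is positive, since $a4^{1/a}\ge a+\ln4$ and $y<1$. Thus

$$\Gamma(b)\to\frac{2\cdot4^{1/a}-y}{a4^{1/a}-(a+1)y}.$$

This limit exceeds $1$ exactly when $y>4^{1/a}(1-2/a)$, that is, when $A>A_*(a)$. Fix $\Lambda$ with $\Gamma(b)>1$ and apply Lemma 4.1 with $\rho<2$ close to $2$.

(ii) Take $\Lambda=1$ and a small $\delta>0$. Set $b=a$ on $[0,\delta]\cup[1-\delta/e,1)$ and $b=A$ in between. As $A\to\infty$, the derivatives $U'$ and $Z'$ tend boundedly to zero on $(\delta,1-\delta/e]$. Integrating over the two short intervals, we find the limits

$$U(1)\to\delta+O(\delta^2),\qquad U'(1)\to0,\qquad Z'(1)\to e\delta+O(\delta^2),\qquad Z(1)\to\delta^2+O(\delta^3).$$

Each short interval contributes $\delta^2/2+O(\delta^3)$ to the last limit. Hence $\lim_{A\to\infty}\Gamma(b)=e+O(\delta)$, which exceeds $e^{1-\rho/2}$ for small $\delta$. Lemma 4.1 applies. □

For $\rho<1$, the method in (ii) is slower than the $O(\frac1k)$ guarantee of the proximal gradient method, although it only switches between two $O(\frac1{k^2})$ schemes.

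We can now state the main theorem.

**Theorem 4.3.** *Let $a=2$ or $a\ge7/2$, and let $A\ge a$. For Algorithm 3.1 with nondecreasing momentum, the following are equivalent.*

(i) *$A\le A_*(a)$.*

(ii) *There is a constant $C$ such that $\phi(x^k)-\phi^*\le C\|x^0-x^*\|^2/(\gamma k^2)$ for all $k$, in every run on every problem (1.1) in every $\mathbb R^n$.*

(iii) *In every run on every problem (1.1), $\phi(x^k)-\phi^*=O(\frac1{k^2})$.*

(iv) *In every run on every problem (1.1), $\{x^k\}$ converges weakly to a minimizer.*

(v) *In every run on every problem (1.1), $\{x^k\}$ is bounded.*

*Proof.* Assume (i). If $a=2$, then $A=2$ and Corollary 3.4 applies. Otherwise Theorem 3.7 applies. Together with Theorem 3.9, this gives (ii)–(v).

If (i) fails, the example of Theorem 4.2(i) contradicts (iii)–(v). Its finite-dimensional restrictions contradict (ii). □

For arbitrary weights, and for every $a\ge2$, the critical width of the band is determined within a factor of four.

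**Corollary 4.4.** *If $A-a\le\frac12a(a-2)$, then properties (ii)–(v) hold for arbitrary weights. If $A-a>2a(a-2)$, they all fail.*

*Proof.* The first condition is $A\le a^2/2$, so Corollary 3.4 and Theorem 3.9 apply.

For the second claim, it suffices by Theorem 4.2(i) to show that $A_*(a)\le2a^2-3a$. With $u=1/a$, the value $A=2a^2-3a$ gives

$$\frac{A-a}{A+2}=\frac{1-2u}{1-\frac32u+u^2}.$$

So we need $4^{-u}\ge1-\frac32u+u^2$ on $[0,\frac12]$. The difference of the two sides vanishes at both endpoints, and it is concave because $(\ln4)^2<2$. □

## 5 Conclusion

Lying between two accelerating momentum sequences does not make a sequence accelerating. For the band (1.4), free mixing is safe up to a width of order $a(a-2)$ and unsafe beyond it. For nondecreasing momentum with $a=2$ or $a\ge7/2$, the exact limit is $A_*(a)$.

Two cases remain in which we have located the threshold only in the interval $[a^2/2,A_*(a)]$: nondecreasing momentum with $2<a<7/2$, and arbitrary weights with $a>2$. The counterexamples with unbounded iterates are infinite-dimensional. In finite dimensions they rule out a dimension-free bound, but they do not decide the asymptotic behavior on a fixed problem.
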